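# Limits of robust estimation for functional quadratic regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust fits of the functional quadratic model regress the response on a few principal component scores with a bounded loss, so that no moments are required from the errors. We determine how accurately the leading $p\times p$ block of the quadratic operator can be estimated, for fixed $p$, a known covariate law and errors that are scale mixtures of normals. For a Gaussian covariate of infinite rank, the root-$n$ rate is attainable uniformly over regression functions with bounded second moment if and only if the errors have finite variance. Under a mild tail condition, we find the order of the minimax mean squared error. It is $\sqrt{\log n}/n$ for Cauchy errors, and a small fraction $\eta$ of outliers adds $\eta^2\log(1/\eta)$. When the eigenvalues decay at most polynomially, we also find the order on Hilbert–Schmidt balls for estimators that use only $p$ scores. Finally, under the second moment bound, we construct a process with independent symmetric scores for which the two terms become $n^{-2/3}$ and $\eta$. In the functional linear model, the same covariates and errors allow the order $1/n+\eta^2$.

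## 1 Introduction

Regression on a functional covariate is commonly regularized by keeping the first few principal component scores; see Hall and Horowitz (2007) for the linear model. Yao and Müller (2010) and Horváth and Reeder (2013) applied this idea to the quadratic model
$$y=\alpha_0+\langle\beta_0,X\rangle+\langle X,\Upsilon_0X\rangle+\sigma_0\epsilon .$$
When $X$ is Gaussian, the discarded terms are uncorrelated with the retained ones. A least squares fit on $p$ scores therefore targets the leading $p\times p$ block $\Upsilon_{0,p}$ of $\Upsilon_0$, whatever the value of $p$.

Least squares tolerates neither outliers nor heavy-tailed errors. Robust alternatives for linear and partially linear functional models were given by Maronna and Yohai (2013), Kalogridis and Van Aelst (2019) and Boente et al. (2020). For the quadratic model, Boente and Parada (2022) combined robust principal directions with the $MM$-estimators of Yohai (1987); see Beyaztas et al. (2024) for functional responses. Boente and Parada assume symmetric unimodal errors with no moment condition. They prove Fisher-consistency when $X$ has rank $q\le p$, and they also study the limit $p\to\infty$. In their numerical work, $p$ is a small number chosen by explained variability, so part of the process is usually left out.

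It is thus natural to ask whether the condition $q\le p$ can be removed, as it can for least squares. The obstacle is the discarded part of the regression function. In the linear model with Gaussian scores, this part is symmetric and independent of the retained scores, so it simply joins the error. In the quadratic model it is both skewed and heteroscedastic, a combination known to bias $M$-estimators (Carroll and Welsh, 1988). One might hope that a different robust method would avoid the difficulty.

In this paper we show that no method does, and we find the order of the loss. We fix $p$, treat the law of $X$ as known, and let the errors be scale mixtures of normals. Suppose first that $X$ is Gaussian of infinite rank and that the regression function has bounded second moment. Then $\Upsilon_{0,p}$ is uniformly root-$n$ estimable exactly when the errors have finite variance, even if the whole curves are used. A fraction $\eta$ of outliers forces an error of order $\eta\sqrt{\log(1/\eta)}$. If the eigenvalues decay at most polynomially, similar bounds hold on Hilbert–Schmidt balls for estimators that use only $p$ scores. For a suitable process with independent symmetric scores the loss is polynomial: Cauchy errors give the rate $n^{-1/3}$, and outliers force an error of order $\sqrt\eta$. Under a mild tail condition, each lower bound is matched up to constants.

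The closest minimax results that we know of concern other problems. Gao (2020) obtained a contamination error of order $\eta$ in finite-dimensional linear regression. Gupta and Sampath (2025) gave lower bounds for the whole parameter of a functional polynomial model with Gaussian noise. The orders $\eta\sqrt{\log(1/\eta)}$ and $\sqrt\eta$ are familiar for the mean of an arbitrary sub-Gaussian or finite-variance law (Diakonikolas and Kane, 2023), and Sun et al. (2020) studied regression with possibly asymmetric heavy-tailed errors. In our setting the error law is known and symmetric, so the least favourable distributions must be built from the quadratic form itself.

We use Le Cam's two-point method (Tsybakov, 2009) and its version for contaminated samples (Donoho and Liu, 1988; Chen et al., 2018). The use of characteristic functions in contamination problems follows Cai and Jin (2010) and Kotekal and Gao (2024).

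Section 2 describes the model, the risks and an estimator for Gaussian covariates. Section 3 states the results, and Section 4 evaluates them for Student errors. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Model and estimators

Let $X$ be a centered random element of $L^2(0,1)$ with $\mathbb E\|X\|^2<\infty$. Its covariance operator $\Gamma$ has eigenfunctions $\phi_j$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. We write $X=\sum_j\sqrt{\lambda_j}\,z_j\phi_j$ and call the $z_j$ the standardized scores. The response is
$$y=g(X)+\sigma_0\epsilon,\qquad g(X)=\alpha_0+\langle\beta_0,X\rangle+\langle X,\Upsilon_0X\rangle ,\tag{1}$$
where $\epsilon$ is independent of $X$ and $\Upsilon_0$ is self-adjoint with finite Hilbert–Schmidt norm $\|\Upsilon_0\|_{\mathcal F}$. For a fixed $p$ with $\lambda_p>0$, the target is
$$\Upsilon_{0,p}=\sum_{j,k\le p}\langle\phi_j,\Upsilon_0\phi_k\rangle\,\phi_j\otimes\phi_k .$$

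### 2.1 Parameter sets and minimax risks

Write $\theta=(\alpha_0,\beta_0,\Upsilon_0)$, and let $P_\theta$ be the law of $(y,X)$. For $\tau>0$, define
$$\Theta_\tau=\{\theta:\mathbb E\,g(X)^2\le\tau^2\},\qquad \mathcal B_\tau=\{\theta:|\alpha_0|+\|\beta_0\|+\|\Upsilon_0\|_{\mathcal F}\le\tau\}.$$
The observations $(y_i,X_i)$, $1\le i\le n$, are i.i.d. with law $(1-\eta)P_\theta+\eta Q$, where $Q$ is arbitrary. For a parameter set $\Theta$, let
$$R_{n,\eta}(\Theta)=\inf_{\widehat\Upsilon}\ \sup_{\theta\in\Theta,\,Q}\ \mathbb E\|\widehat\Upsilon-\Upsilon_{0,p}\|_{\mathcal F}^2 .$$
The infimum runs over all estimators, which may depend on $\tau$, $\eta$ and the laws of $X$ and $\sigma_0\epsilon$. Lower bounds for $R_{n,\eta}$ thus cover $MM$-estimators with estimated directions and any data-driven number of them.

We call an estimator *score-based* if it depends on the data only through $(y_i,z_{i1},\dots,z_{ip})$, $1\le i\le n$. Restricting the infimum to these estimators defines $R^{(p)}_{n,\eta}(\Theta)\ge R_{n,\eta}(\Theta)$.

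### 2.2 An estimator of $\Upsilon_{0,p}$ for Gaussian processes

Put $A=\Gamma^{1/2}\Upsilon_0\Gamma^{1/2}$. By polarization, it suffices to estimate $\langle u,Au\rangle$ for finitely many unit vectors $u=\sum_{j\le p}u_j\phi_j$. Fix one of them. Let $a_k$ be the eigenvalues of $A$ and $\tilde u_k$ the coordinates of $u$ in a corresponding eigenbasis, and define
$$\zeta(t)=\sum_k\frac{\tilde u_k^2}{1-2\mathrm ia_kt},\qquad\text{so that}\qquad \zeta'(0)=2\mathrm i\langle u,Au\rangle .\tag{2}$$

For $i\le n'=\lfloor n/2\rfloor$, set $\tilde y_i=y_{2i-1}+y_{2i}$ and $\tilde z_i=\sum_{j\le p}u_j(z_{2i-1,j}-z_{2i,j})$. We show in the Appendix that, for Gaussian $X$ and under $P_\theta$,
$$\Psi_1(t)=e^{-\zeta(t)}\Psi_0(t),\qquad\text{where}\quad\Psi_0(t)=\mathbb Ee^{\mathrm it\tilde y},\quad\Psi_1(t)=\mathbb E\big[\cos(\tilde z)e^{\mathrm it\tilde y}\big].\tag{3}$$
These two functions are estimated by the bounded averages
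$$\widehat\Psi_0(t)=\frac1{n'}\sum_ie^{\mathrm it\tilde y_i},\qquad\widehat\Psi_1(t)=e^{-1}+\frac1{n'}\sum_i\cos(\tilde z_i)\big(e^{\mathrm it\tilde y_i}-1\big).$$

Given $L>0$, let $\chi_L(t)=L(1+L|t|)^{-3}$, which is a probability density. Among the functions (2) generated by the parameter set, let $\widehat\zeta$ minimize
$$d_n(\zeta)=\int\big|\widehat\Psi_1(t)-e^{-\zeta(t)}\widehat\Psi_0(t)\big|\,\chi_L(t)\,dt$$
up to $1/n$. A measurable choice exists, since the search may be restricted to a countable subset that is dense in $L^1(\chi_L)$. We estimate $\langle u,Au\rangle$ by $\widehat\zeta'(0)/(2\mathrm i)$. This estimator is score-based and does not use the error law.

## 3 Fisher-consistency and minimax risks

We use the following assumptions.

**A1.** $\sigma_0\epsilon=TN$, where $N$ is standard normal and $T>0$ is independent of $N$. We write
$$V(L)=1+\mathbb E\min(T^2,L^2).$$

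**A2.** There is a constant $C_0$ such that $V(L)\le C_0\,\mathbb E[T^2\mathbb 1_{T\le L}]$ for all large $L$.

**A3.** $X$ is Gaussian and $\lambda_j>0$ for all $j$.

**A4.** $\lambda_j\ge c_0j^{-a}$ for all $j$ and some $a,c_0>0$.

**A5.** The $z_j$ are independent and symmetric. For $j\le p$, $z_j$ is bounded and $z_j^2$ is not constant.

**Remark 3.1.** Errors satisfying A1 have an even density that decreases strictly on $(0,\infty)$, as required by Boente and Parada (2022). Assumption A2 holds when $\mathbb ET^2<\infty$, and also when $\mathbb P(T>L)$ is regularly varying with negative index. Thus A1 and A2 cover the normal, contaminated normal, Laplace, Student, slash and symmetric stable laws. The function $V$ is bounded exactly when the errors have finite variance.

From now on, $c$ and $C$ denote positive constants that may depend on $p$, $\tau$ and the laws of $X$ and $\sigma_0\epsilon$. Bounds on risks, including two-sided bounds written with $\asymp$, hold uniformly over $n\ge n_0$ and $0\le\eta\le\eta_0$, where $n_0$ and $\eta_0>0$ are constants of the same kind. Terms involving $\eta$ are zero when $\eta=0$.

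### 3.1 The effect of omitting directions

For the functional of Boente and Parada (2022), one omitted direction is enough to destroy Fisher-consistency.

**Proposition 3.1.** *Assume A1, and let $X$ be Gaussian with $\lambda_{p+1}>0$. Let $\rho:\mathbb R\to[0,1]$ be continuous, with $\rho(0)=0$ and $1-\rho$ integrable, as for the bisquare loss. Take $g(X)=M(z_1+z_{p+1})^2$, and consider*
$$\mathbb E\,\rho\left(\frac{y-\alpha-\langle\beta,X\rangle-\langle X,\Upsilon X\rangle}{\sigma_0}\right)$$
*over $\alpha\in\mathbb R$, $\beta\in\operatorname{span}\{\phi_j\}_{j\le p}$ and self-adjoint $\Upsilon\in\operatorname{span}\{\phi_j\otimes\phi_k\}_{j,k\le p}$. If $M$ is large enough, no minimizer has $\Upsilon=\Upsilon_{0,p}$.*

The remaining results concern estimators of any form. The linear model provides the benchmark.

**Proposition 3.2.** *Assume A1 and either A3 or A5. There is a score-based estimator of $\sum_{j\le p}\langle\beta_0,\phi_j\rangle\phi_j$ whose mean squared error is at most $C(1/n+\eta^2)$, uniformly over $Q$ and over $\theta\in\Theta_\tau$ with $\Upsilon_0=0$.*

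### 3.2 Minimax risk for Gaussian processes

**Theorem 3.3.** *Under A1, A2 and A3,*
$$R_{n,\eta}(\Theta_\tau)\asymp R^{(p)}_{n,\eta}(\Theta_\tau)\asymp\frac{V(\sqrt{\log n})}{n}+\eta^2\log\frac1\eta .$$

The set $\Theta_\tau$ places no bound on the norm of $\Upsilon_0$. For score-based estimators, such a bound helps very little. Write $\ell(x)=\log x/\log\log x$.

**Theorem 3.4.** *Under A1 to A4,*
$$R^{(p)}_{n,\eta}(\mathcal B_\tau)\asymp\frac{V(\sqrt{\ell(n)})}{n}+\eta^2\,\ell(1/\eta).$$

In both theorems, the estimator of Section 2.2 attains the upper bound. The following conclusion does not need A2.

**Corollary 3.5.** *Assume A1 and A3, and let $\eta=0$. There are estimators for which $\sqrt n\,\|\widehat\Upsilon-\Upsilon_{0,p}\|_{\mathcal F}$ is bounded in probability, uniformly over $\Theta_\tau$, if and only if $\mathbb E\epsilon^2<\infty$. If A4 also holds, the same equivalence is true for score-based estimators over $\mathcal B_\tau$.*

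**Remark 3.2.** Consider a two-stage functional which computes a center and $p$ directions from the law of $X$, and then uses only the joint law of $y$ and the $p$ scores. Assume A1, A3 and A4, and suppose that both stages are Fisher-consistent on $\mathcal B_\tau$. The proof of Theorem 3.4 gives two models in $\mathcal B_\tau$ whose laws of $(y,z_1,\dots,z_p)$ are within $\eta$ in total variation, while their targets differ by $c\eta\sqrt{\ell(1/\eta)}$. A maximal coupling given the scores turns one law into the other by changing at most a fraction $\eta$ of the responses. The curves, and hence the directions, are untouched. The worst-case bias of such a functional over $\mathcal B_\tau$ is therefore never $O(\eta)$.

### 3.3 Minimax risk for processes with independent scores

Under A5, least squares still targets $\Upsilon_{0,p}$ and Proposition 3.2 still holds. The cost of robustness in the quadratic model can nevertheless be polynomial. Let $L_n$ be the solution of $L^2V(L)=n$.

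**Theorem 3.6.**

*(a) Under A1 and A5, $R^{(p)}_{n,\eta}(\Theta_\tau)\le C(L_n^{-2}+\eta)$.*

*(b) For every covariance operator of infinite rank, there is a process with that covariance which satisfies A5 and such that, under A1 and A2,*
$$R_{n,\eta}(\Theta_\tau)\asymp R^{(p)}_{n,\eta}(\Theta_\tau)\asymp L_n^{-2}+\eta .$$

**Remark 3.3.** Both lower bound constructions raise the coefficient of $z_1^2$ and adjust the interactions between $z_1$ and the omitted scores. The adjustment leaves the bulk of the conditional law of $y$ almost unchanged and transfers the increase of its mean to a distance $L$. A change of size $v$ in the coefficient then costs only about $v/L$ in total variation. Gaussian scores allow $L$ of order $\sqrt{\log(1/v)}$, whereas sparse symmetric scores allow $L$ of order $1/v$.

## 4 Student errors

For Student errors with $\nu$ degrees of freedom, $\mathbb P(T>L)\asymp L^{-\nu}$. Hence $V(L)$ is of order $1$, $\log L$ or $L^{2-\nu}$ according as $\nu>2$, $\nu=2$ or $\nu<2$. Table 1 lists the resulting risks.

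| Setting | $\nu>2$ | $\nu=2$ | $\nu<2$ | Added by outliers |
|---|---|---|---|---|
| Linear model (upper bound) | $1/n$ | $1/n$ | $1/n$ | $\eta^2$ |
| Theorem 3.3 | $1/n$ | $(\log\log n)/n$ | $(\log n)^{1-\nu/2}/n$ | $\eta^2\log(1/\eta)$ |
| Theorem 3.4 | $1/n$ | $(\log\log n)/n$ | $\ell(n)^{1-\nu/2}/n$ | $\eta^2\ell(1/\eta)$ |
| Theorem 3.6(b) | $1/n$ | $(\log n)/n$ | $n^{-2/(4-\nu)}$ | $\eta$ |

*Table 1: Order of the minimax mean squared error under Student errors.*

## 5 Final comments

In the functional linear model, the leading coefficients can be estimated at the parametric rate without error moments, for the covariates considered here. In the quadratic model this fails, although the errors are symmetric and their law is known. The restriction $q\le p$ in the finite-dimensional result of Boente and Parada (2022) thus reflects a real difference between the two models.

Two limitations should be kept in mind. First, our upper bounds treat the law of $X$, $\tau$ and $\eta$ as known, and Theorem 3.6(a) also uses the error law. They show that the lower bounds are sharp and are not offered as practical algorithms. Second, the lower bounds for estimators that use the whole curves are proved over $\Theta_\tau$. We make no such claim over $\mathcal B_\tau$, where letting the number of directions grow with $n$ may do better than Theorem 3.4.

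## 6 Appendix

We write $\varphi_s$ for the $N(0,s^2)$ density and $\mathrm{TV}$ for the total variation distance. The squared Hellinger distance is $H^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$. Fourier transforms are $\hat f(t)=\int e^{\mathrm ity}f(y)\,dy$. For standard normal $Z$ and real $a,b,t$,
$$\mathbb Ee^{\mathrm i(bZ+taZ^2)}=(1-2\mathrm iat)^{-1/2}\exp\Big\{-\frac{b^2}{2(1-2\mathrm iat)}\Big\}.\tag{4}$$

### 6.1 Proofs of the propositions

**Proof of Proposition 3.1.** Choose $\delta>0$ such that $\rho\le1/2$ on $[-2\delta,2\delta]$. At the zero candidate, the expectation of $1-\rho$ is at least
$$\tfrac12\,\mathbb P(|\epsilon|\le\delta)\,\mathbb P\big(M(z_1+z_{p+1})^2\le\sigma_0\delta\big)\ge cM^{-1/2}.$$
At a candidate with $\Upsilon=\Upsilon_{0,p}$, the residual equals $(2Mz_{p+1}-b)z_1$ plus terms free of $z_1$, for some $b\in\mathbb R$. Integrating first over $z_1$, the expectation of $1-\rho$ is at most
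$$\mathbb E\min\big(1,\,C/|2Mz_{p+1}-b|\big)\le C(\log M)/M,$$
uniformly in the candidate, with constants that also depend on $\rho$. For large $M$, the zero candidate is strictly better. ∎

**Proof of Proposition 3.2.** Fix $j\le p$ and let $b=\sqrt{\lambda_j}\langle\beta_0,\phi_j\rangle$, so that $|b|\le\tau$. Since $y-bz_j$ is independent of $z_j$,
$$\mathbb E[\operatorname{sign}(z_j)e^{\mathrm ity}]=\mathrm i\,J(tb)\,\mathbb Ee^{\mathrm ity},\qquad J(x)=\frac{\mathbb E\sin(x|z_j|)}{\mathbb E\cos(xz_j)} .$$
The function $J$ is continuously differentiable near $0$, with $J'(0)=\mathbb E|z_j|>0$. Fix $t>0$ so small that $J'\ge c$ on $[-t\tau,t\tau]$ and $|\mathbb Ee^{\mathrm ity}|\ge1/2$ over $\Theta_\tau$.

Replace the two expectations involving $y$ by sample means, and choose $\widehat b\in[-\tau,\tau]$ to minimize the modulus of the difference between the two sides. Then $|\widehat b-b|$ is at most $C$ times the sum of the errors of the two sample means. Their summands are bounded, so their mean squared errors are at most $C(1/n+\eta^2)$. ∎

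### 6.2 Upper bounds in Theorems 3.3 and 3.4

The key step is a local inequality of Bernstein type.

**Lemma 6.1.** *Let $F(t)=\sum_kc_k/(1-\mathrm i\gamma_kt)$, with $\gamma_k$ real, $\sum|c_k|\le2$ and $\sum c_k=0$. Let $b>0$, let $m\ge4$ be an integer and put $L=\sqrt m$. If $\sum\gamma_k^2\le M$, then*
$$|F'(0)|\le CL\int|F(t)|e^{-bt^2}\chi_L(t)\,dt+Ce^{-m},$$
*where $C$ depends only on $b$ and $M$. If also $\sum|\gamma_k|\le M$, then $e^{-m}$ may be replaced by $m^{-m/4}$.*

**Proof.** The function
$$G(t)=F(t)\prod_k(1+\gamma_k^2t^2)=\sum_kc_k(1+\mathrm i\gamma_kt)\prod_{j\ne k}(1+\gamma_j^2t^2)$$
is entire, with $G'(0)=F'(0)$. On the real line, $|G(t)|\le|F(t)|e^{Mt^2}$. On the complex plane, $|G(t)|\le Ce^{C|t|^2}$ in the first case and $|G(t)|\le2e^{2M|t|}$ in the second.

Let $U$ be the Taylor polynomial of $G$ of degree $dm$. For $\varrho\ge2$, Cauchy's estimates give
$$e_m:=\sup_{|t|\le L}|G(t)-U(t)|\le\varrho^{-dm}\max_{|t|=\varrho L}|G(t)| .$$
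In the first case, take $\varrho=2$ and a large fixed integer $d$, which gives $Le_m\le Ce^{-m}$. In the second, take $\varrho=L$ and $d=1$, which gives $Le_m\le Cm^{-m/4}$.

Fix an integer $b_1\ge b+M$. The function
$$\Phi(x)=U(L\sin x)\cos^{2b_1m+1}x$$
is a trigonometric polynomial of degree at most $r=(d+2b_1+1)m$, and $\Phi'(0)=LF'(0)$. Let $\psi$ be a Schwartz function with $\hat\psi(t)=\mathrm it$ on $[-1,1]$. Checking on each exponential, we find $\Phi'(0)=r^2\int\Phi(x)\psi(rx)\,dx$. Therefore
$$L|F'(0)|\le Cm^2\int_{\mathbb R}|\Phi(x)|(1+m|x|)^{-3}dx\le Cm^2\int_{-\pi/2}^{\pi/2}|\Phi(x)|(1+m|\sin x|)^{-3}dx .$$
For the last step, note that $|\Phi|$ takes the same value at all the points $j\pi+(-1)^jx$, and that the weights with $j\neq0$ sum to at most $Cm^{-3}$.

Substitute $t=L\sin x$ and use $(1-t^2/m)^{b_1m}\le e^{-b_1t^2}$. We obtain
$$|F'(0)|\le CL\int_{-L}^L|U(t)|e^{-b_1t^2}\chi_L(t)\,dt .$$
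The bound $|U(t)|\le|F(t)|e^{Mt^2}+e_m$ concludes the proof. ∎

**Proof of the upper bounds.** In an eigenbasis of $A$, we may write
$$g(X)=\alpha_0+\sum_k(b_kZ_k+a_kZ_k^2),\qquad z:=\sum_{j\le p}u_jz_j=\sum_k\tilde u_kZ_k,$$
with $Z_k$ independent standard normal. On both parameter sets, $\sum b_k^2+2\sum a_k^2\le\mathbb Eg(X)^2\le C$. On $\mathcal B_\tau$, moreover, $\sum|a_k|\le\tau\operatorname{tr}\Gamma$.

Formula (4) gives
$$\mathbb Ee^{\mathrm iz+\mathrm ity}\;\mathbb Ee^{-\mathrm iz+\mathrm ity}=e^{-\zeta(t)}(\mathbb Ee^{\mathrm ity})^2 .$$
This is (3), because exchanging the two observations of a pair changes only the sign of $\tilde z$. Formula (4) also gives $|\mathbb Ee^{\mathrm itg(X)}|^2\ge e^{-Ct^2}$. If $t_0$ is a median of $T$, then $\mathbb Ee^{\mathrm itTN}\ge\frac12e^{-t_0^2t^2/2}$. Hence $|\Psi_0(t)|\ge\frac14e^{-bt^2}$ for a constant $b$.

For real $t$, every function (2) satisfies $|\zeta(t)|\le1$ and $|e^{-\zeta(t)}|\le1$. Put
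$$E_n=\int\big(|\widehat\Psi_0-\Psi_0|+|\widehat\Psi_1-\Psi_1|\big)\chi_L .$$
The true $\zeta$ has $d_n(\zeta)\le E_n$, so
$$\int\big|e^{-\widehat\zeta}-e^{-\zeta}\big|\,|\Psi_0|\,\chi_L\le d_n(\widehat\zeta)+E_n\le2E_n+1/n .$$
The exponential is bi-Lipschitz on the closed unit disc, and thus
$$\int|\widehat\zeta(t)-\zeta(t)|e^{-bt^2}\chi_L(t)\,dt\le C(E_n+1/n).\tag{5}$$

Up to a constant term, each $\widehat\Psi_j(t)$ averages i.i.d. variables bounded by $\min(2,|t\tilde y_i|)$. It is unbiased under $P_\theta$, since $\mathbb E\cos\tilde z=e^{-1}$. Under $P_\theta$ we also have
$$\mathbb E\min(1,t^2\tilde y^2)\le(1+L|t|)^2\,\mathbb E\min(1,\tilde y^2/L^2)\le C(1+L|t|)^2V(L)/L^2 .$$
Contamination changes the law of a pair by at most $2\eta$ in total variation. It therefore adds at most $C(\eta^2+\eta/n)$ to the resulting bound on the mean squared error. By Minkowski's inequality,
$$\mathbb EE_n^2\le C\Big(\frac{V(L)}{nL^2}+\eta^2+\frac1{n^2}\Big).\tag{6}$$

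Let $x=\min(n,1/\eta)$ and $L=\sqrt m$, with $m=\lceil\log x\rceil$ for $\Theta_\tau$ and $m=\lceil5\ell(x)\rceil$ for $\mathcal B_\tau$. Apply Lemma 6.1 to $F=\widehat\zeta-\zeta$. In both cases its remainder is at most $C/x\le C(1/n+\eta)$. With (5) and (6), this yields
$$\mathbb E|\widehat\zeta'(0)-\zeta'(0)|^2\le C\big(V(L)/n+L^2\eta^2\big).$$
The upper bounds follow because $V$ is nondecreasing and $V(sL)\le s^2V(L)$ for $s\ge1$. Assumptions A2 and A4 were not used. ∎

### 6.3 Two lemmas for the lower bounds

The first lemma shows that the whole curves are of no help when the relevant omitted scores are hidden among many copies.

**Lemma 6.2.** *Assume A1 and that the scores are independent. Let $\mathbf Z^{(1)},\mathbf Z^{(2)},\dots$ be disjoint, identically distributed finite blocks of standardized scores with indices larger than $p$. Let $g_0,g_1$ be polynomials of degree at most two in $(z_1,\mathbf Z)$ whose coefficients of $z_1^2$ differ by $\Delta>0$. Let $P_j$ be the law of $(y,z_1)$ when $g(X)=g_j(z_1,\mathbf Z^{(b)})$, which does not depend on $b$. Suppose that*
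$$\mathrm{TV}(P_0,P_1)\le\eta\qquad\text{or}\qquad H^2(P_0,P_1)\le\frac1{4n}.$$
*Then every estimator satisfies*
$$\sup_{j,b,Q}\ \mathbb P\Big(\|\widehat\Upsilon-\Upsilon_{0,p}\|_{\mathcal F}\ge\frac{\Delta}{2\lambda_1}\Big)\ge\frac14 .$$
*For score-based estimators, the supremum may be restricted to $b=1$.*

**Proof.** Take densities with respect to the product of Lebesgue measure and the law of $X$. Let $f_j(y,z_1)$ be the conditional density of $y$ given $z_1$ under $P_j$.

In the total variation case, $(1-\eta)\max(f_0,f_1)$ has mass at most $1-\eta^2$. Add a nonnegative multiple of $f_0$ to obtain a density $f_*$, and let $Q_j$ have density $\{f_*-(1-\eta)f_j\}/\eta$. Put $\bar f_0=\bar f_1=f_*$. In the Hellinger case, take $Q=P_\theta$ and put $\bar f_j=f_j$.

Average the densities of the sample over $b=1,\dots,B$. For fixed $(y_i,z_{i1})_{i\le n}$, they are i.i.d. functions of the blocks, with mean $\prod_i\bar f_j(y_i,z_{i1})$. By the strong law of large numbers and Scheffé's lemma, the average converges to this product in $L^1$ as $B\to\infty$.

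The two products are within $1/2$ in total variation: either they coincide, or their distance is at most $\sqrt n\,H(P_0,P_1)$. The targets do not depend on $b$ and are at distance $\Delta/\lambda_1$. Hence the two averaged probabilities in the statement sum to at least $1/2-o(1)$. Finally, the law of a score-based estimator does not depend on $b$. ∎

**Lemma 6.3.** *(a) If two densities satisfy $f_1-f_0=r_1+r_2$, then $H^2\le4\int r_1^2/f_0+2\|r_2\|_1$.*

*(b) For a random variable $S>0$ and $L>0$, put*
$$\bar\varphi=\mathbb E\varphi_S,\qquad h=\mathbb E\big[S\mathbb 1_{S\le L}\,\varphi_{S/\sqrt2}\big],\qquad V_S=\mathbb E\big[S^2\mathbb 1_{S\le L}\big].$$
*Then $\|h\|_1^2\le V_S$ and $\int(h*\bar\varphi)^2/\bar\varphi\le CV_S$, where $C$ is absolute.*

**Proof.** Part (a) follows from
$$(\sqrt{f_1}-\sqrt{f_0})^2\le\min\{(f_1-f_0)^2/f_0,\ |f_1-f_0|\}$$
and $|f_1-f_0|\le2\max(|r_1|,|r_2|)$.

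The first claim in (b) is Jensen's inequality. For the second, let $S'$ be an independent copy of $S$ and put $b=\sqrt{3/2}$. The ratio of $S^2/2+S'^2$ to $\max(S,S')^2$ lies in $[1/2,3/2]$. Hence
$$\varphi_{S/\sqrt2}*\varphi_{S'}\le\sqrt3\,(\varphi_{bS}+\varphi_{bS'}).$$
It follows that $h*\bar\varphi\le\sqrt3\,\mathbb E[Y\varphi_{bS}]$, where $Y=S\mathbb 1_{S\le L}+\|h\|_1$ satisfies $\mathbb EY^2\le4V_S$. The Cauchy–Schwarz inequality gives
$$(h*\bar\varphi)^2/\bar\varphi\le3\,\mathbb E[Y^2\varphi_{bS}^2/\varphi_S].$$
It remains to note that $\int\varphi_{bs}^2/\varphi_s=2/\sqrt3$ for every $s>0$. ∎

### 6.4 Lower bounds in Theorems 3.3 and 3.4

Let $m\ge1$ be an integer, and let
$$\Lambda\ge4,\qquad0<w\le1/m,\qquad0<v\le w(240\Lambda)^{-m}.\tag{7}$$
Put $\omega_k=\sqrt{\Lambda(m+k)}$ for $1\le k\le m$. Let $z,Z_0,Z_k,Z_k'$ be independent standard normal variables, independent of the error. Given numbers $d_k$ with $v|d_k|\le w$, define for $0\le s\le v$
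$$g_s=sz^2+4Z_0+\sum_{k=1}^m\left\{\frac{Z_k^2-Z_k'^2}{2\omega_k}+2z\Big(\sqrt{w+sd_k}\,Z_k+\sqrt{w-sd_k}\,Z_k'\Big)\right\}.\tag{8}$$
Then
$$\mathbb Eg_s^2=3s^2+16+\sum_k\omega_k^{-2}+8mw\le28 .$$
For $\kappa>0$, let $P_s$ be the law of $(\kappa g_s+TN,\,z)$. We use the notation of Lemma 6.3(b) with $S^2=16+T^2/\kappa^2$ and $L=\sqrt m$.

**Lemma 6.4.** *Assume A1 and (7).*

*(a) The $d_k$ can be chosen so that $\mathrm{TV}(P_0,P_v)\le v/\sqrt m$.*

*(b) If $V_S>0$, they can be chosen so that $H^2(P_0,P_v)\le C(v^2/V_S+e^{-\Lambda m/2})$, where $C$ is absolute.*

**Proof.** *Step 1: the coefficients.* Let $q$ be an even polynomial of degree at most $2m$, with nonnegative coefficients and $\int y^2q(y)\varphi_1(y)\,dy=1$. Define
$$K(y)=\int_{|y|}^\infty xq(x)\varphi_1(x)\,dx,\qquad\text{so that}\qquad K'(y)=-yq(y)\varphi_1(y).$$
Integration by parts shows that $K$ is a probability density of the form
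$$K(y)=\varphi_1(y)\sum_{j=0}^m\gamma_j\frac{y^{2j}}{(2j-1)!!},\qquad\gamma_j\ge0,\quad\sum_j\gamma_j=1 .$$
Thus $\hat K(t)=e^{-t^2/2}U(t)$, where
$$U(t)=\sum_j\gamma_j\frac{\mathbb E(N+\mathrm it)^{2j}}{(2j-1)!!}$$
is a real even polynomial of degree at most $2m$ with $U(0)=1$.

Put $D(t)=\prod_k(1+t^2/\omega_k^2)$. Partial fractions in $t^2$ give
$$\frac{U(t)}{D(t)}=1-4t^2\sum_{k=1}^m\frac{d_k/\omega_k}{1+t^2/\omega_k^2},\qquad d_k=\frac{U(\mathrm i\omega_k)}{4\omega_k\prod_{j\ne k}(1-\omega_k^2/\omega_j^2)} .\tag{9}$$
We use these $d_k$ in (8). To bound them, note that $\omega_k^2\le2\Lambda m$ and $(2j-1)!!\ge j!$. Hence
$$|U(\mathrm i\omega_k)|\le\max_{j\le m}4^j\max\Big\{1,\frac{(2\Lambda m)^j}{j!}\Big\}\le(8e\Lambda)^m .$$
Moreover,
$$\prod_{j\ne k}\Big|1-\frac{\omega_k^2}{\omega_j^2}\Big|\ge\frac{(k-1)!\,(m-k)!}{(2m)^{m-1}}\ge\frac{(m-1)!}{(4m)^{m-1}}\ge(4e)^{-m}.$$
So $|d_k|\le(32e^2\Lambda)^m\le(240\Lambda)^m$, and $v|d_k|\le w$ by (7).

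*Step 2: the conditional densities.* Let $f_s$ be the conditional density of $g_s+TN/\kappa$ given $z$. By (4), the $k$-th summand of (8) has conditional characteristic function
$$(1+t^2/\omega_k^2)^{-1/2}\exp\Big\{-4t^2z^2\,\frac{w+\mathrm isd_kt/\omega_k}{1+t^2/\omega_k^2}\Big\}.$$
Together with (9), this gives
$$\hat f_s(t)=\hat f_0(t)\exp\{\mathrm isz^2t\,U(t)/D(t)\}.$$

The function $1/D$ is the characteristic function of $W=\sum_kW_k/\omega_k$, where the $W_k$ are independent standard Laplace variables. Let $\mu$ be the law of $W$, let $\Pi_s$ be the conditional law of $g_s-4Z_0$, and put $\bar\varphi_j=\mathbb E\varphi_{\sqrt{S^2-j}}$. Then $f_s=\bar\varphi*\Pi_s$. Comparing Fourier transforms,
$$\partial_s^jf_s=(-z^2)^j\,(K'*\mu)^{*j}*\bar\varphi_j*\Pi_s,\qquad j=1,2.$$
Taylor's formula with integral remainder holds for the transforms, and hence for these integrable functions. It gives
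$$\|f_v-f_0\|_1\le vz^2\|K'\|_1,\qquad\big\|f_v-f_0+vz^2K'*\mu*\bar\varphi_1*\Pi_0\big\|_1\le\tfrac12v^2z^4\|K'\|_1^2 .\tag{10}$$

*Step 3: proof of (a).* Take $q$ proportional to $y^{2m}$. By the Cauchy–Schwarz inequality,
$$\|K'\|_1=\frac{\mathbb E|N|^{2m+1}}{\mathbb EN^{2m+2}}\le(2m+1)^{-1/2}.$$
Averaging the first bound in (10) over $z$ proves (a).

*Step 4: the kernel for (b).* Put $\sigma=S/4\ge1$ and $\xi=(1-\sigma^{-2})y^2/2$, so that $\varphi_\sigma(y)=\sigma^{-1}\varphi_1(y)e^\xi$. Define
$$\varphi_\sigma^{[m]}(y)=\sigma^{-1}\varphi_1(y)\sum_{j\le m}\frac{\xi^j}{j!}\le\varphi_\sigma(y).$$
If $S\le\sqrt m$ and $|y|\le\sigma$, then $\xi\le m/2$. Markov's inequality for a Poisson variable with mean $\xi$ then gives $\varphi^{[m]}_\sigma(y)\ge\varphi_\sigma(y)/2$. Hence $\int y^2\varphi_\sigma^{[m]}(y)\,dy\ge cS^2$ whenever $S\le\sqrt m$.

Take $q\varphi_1$ proportional to $\mathbb E[\mathbb 1_{S\le\sqrt m}\,\varphi_\sigma^{[m]}]$. This $q$ has the form required in Step 1, and the normalizing divisor is at least $cV_S$. Since $|y|\varphi_{S/4}(y)\le CS\varphi_{S/2}(y)$,
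$$|K'|\le\frac C{V_S}\,\mathbb E\big[S\mathbb 1_{S\le\sqrt m}\,\varphi_{S/2}\big],\qquad\|K'\|_1^2\le\frac C{V_S}.\tag{11}$$

*Step 5: proof of (b).* Let $x_0=\sqrt{\Lambda m/2}$. For $|x|\le x_0$,
$$\mathbb Ee^{xW}=\prod_k(1-x^2/\omega_k^2)^{-1}\le e^{2x^2/\Lambda}\le e^{x^2/2}.$$
Thus $\mathbb P(|W|>x)\le2e^{-x^2/2}$ for $0\le x\le x_0$. The restriction $\mu_0$ of $\mu$ to $[-x_0,x_0]$ therefore satisfies $\int e^{x^2/8}d\mu_0(x)\le C$, and $\mu-\mu_0$ has mass at most $2e^{-\Lambda m/4}$.

Since $S\ge4$, we have
$$\varphi_{S/2}(y-x)\le\sqrt2\,\varphi_{S/\sqrt2}(y)\,e^{x^2/8}\qquad\text{and}\qquad\bar\varphi_1\le\sqrt2\,\bar\varphi .$$
With (11), it follows that $|K'*\mu_0*\bar\varphi_1|\le C(h*\bar\varphi)/V_S$.

Write $f_v-f_0=r_1+r_2$, with $r_1=-vz^2K'*\mu_0*\bar\varphi_1*\Pi_0$. For any function $r$, the Cauchy–Schwarz inequality gives $\int(r*\Pi_0)^2/(\bar\varphi*\Pi_0)\le\int r^2/\bar\varphi$. Lemma 6.3(b) thus yields
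$$\int r_1^2/f_0\le Cv^2z^4/V_S .$$
By (10) and (11),
$$\|r_2\|_1\le2vz^2\|K'\|_1e^{-\Lambda m/4}+\tfrac12v^2z^4\|K'\|_1^2\le Cv^2z^4/V_S+e^{-\Lambda m/2}.$$
Apply Lemma 6.3(a) and average over $z$. ∎

**Proof of the lower bound in Theorem 3.3.** Let $x$ be either $n$ or $1/\eta$. Take
$$\kappa=\tau/6,\qquad\Lambda=200,\qquad m=\lceil(\log x)/50\rceil,\qquad w=1/m .$$
Then $\kappa g_s$ defines a parameter in $\Theta_\tau$, whichever block of scores is used. Since $(\log48000)/50<1/4$, for large $x$ we have
$$w(240\Lambda)^{-m}\ge x^{-1/4},\qquad e^{-\Lambda m/2}\le x^{-2}.\tag{12}$$

For $x=1/\eta$, take $v=\eta\sqrt m$, which satisfies (7). Lemmas 6.4(a) and 6.2, with $\Delta=\kappa v$, give $R_{n,\eta}(\Theta_\tau)\ge c\eta^2m$.

For $x=n$, take $v=c_1\sqrt{V_S/n}$ with $c_1$ small. This satisfies (7) because $V_S\le m$. Lemmas 6.4(b) and 6.2 give $R_{n,\eta}(\Theta_\tau)\ge cV_S/n$. For $m\ge32$,
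$$V_S\ge\kappa^{-2}\,\mathbb E\big[T^2\mathbb 1_{T^2\le\kappa^2m/2}\big].\tag{13}$$
By A2, the right side is at least $cV(\sqrt m)$ for large $m$. The larger of the two lower bounds is at least half their sum, which proves the claim. ∎

**Proof of the lower bound in Theorem 3.4.** In (8), take $z=z_1$ and $Z_0=z_{p+1}$, and use the next $2m$ scores for the remaining variables. Put
$$\kappa=\tau\sqrt{\lambda_{p+1}}/8,\qquad\Lambda=1/w=(\log x)^{2a+2},\qquad m=\lfloor c_2\,\ell(x)\rfloor .$$
If $c_2$ is small enough, then (12) holds for large $x$.

The parameter defined by $\kappa g_s$ has $\alpha_0=0$ and $\|\beta_0\|=\tau/2$. By A4,
$$\|\Upsilon_0\|_{\mathcal F}^2\le C\big(v^2+m^{2a}/\Lambda+wm^{1+a}\big),$$
which tends to zero as $x\to\infty$. Hence the parameter lies in $\mathcal B_\tau$ for large $x$. Choose $v$ as in the preceding proof and use the last assertion of Lemma 6.2. This gives the bounds $c\eta^2m$ for $x=1/\eta$ and $cV(\sqrt m)/n$ for $x=n$. ∎

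**Proof of Corollary 3.5.** If $\mathbb E\epsilon^2<\infty$, then $V$ is bounded and the upper bounds of Section 6.2 are $O(1/n)$. Otherwise, (13) shows that $V_S\to\infty$ as $n\to\infty$. The two preceding proofs give an error of at least $c\sqrt{V_S/n}$ with worst-case probability at least $1/4$, and that part of the argument does not use A2. ∎

### 6.5 Proof of Theorem 3.6

**Part (a).** Fix $j,k\le p$. Let $\psi=z_jz_k/2$ if $j\ne k$, and $\psi=(z_j^2-1)/\operatorname{Var}(z_j^2)$ if $j=k$. Truncate $\psi$ at its essential bound under the model, so that it is also bounded at the outliers. The expansion of $g(X)$ in the scores converges in $L^1$. Independence and symmetry then give
$$\mathbb E[\psi\,g(X)]=\sqrt{\lambda_j\lambda_k}\,\langle\phi_j,\Upsilon_0\phi_k\rangle .$$

For $L\ge1$, estimate this quantity by
$$\frac{L}{nc_L}\sum_{i=1}^n\psi_i\sin(y_i/L),\qquad c_L=\mathbb E\cos(TN/L)\ge\mathbb Ee^{-T^2/2}>0 .$$
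Under $P_\theta$, its mean is $L\,\mathbb E[\psi\sin(g(X)/L)]$. Since $|\sin x-x|\le x^2$, its bias under contamination is at most $C(1/L+\eta L)$. Its variance is at most $C(V(L)+\eta L^2)/n$.

Take $L=\min(L_n,\eta^{-1/2})$. Then $\eta L^2\le1\le V(L)$ and $V(L)/n\le L_n^{-2}$, which proves (a).

**Part (b).** *The process.* Choose $r_j\in\{1/2,1/3,\dots\}$ so that $r_1=1/2$ and each value occurs infinitely often. Let $x_j$ be independent symmetric variables with values in $\{-1,0,1\}$ and $\mathbb P(x_j\ne0)=r_j$. The scores $z_j=x_j/\sqrt{r_j}$ define a process that has the given covariance and satisfies A5. Every finite block of scores has infinitely many disjoint copies, as Lemma 6.2 requires.

*The two models.* Let $\mu$ be a finite measure on $(0,\infty)$, and put
$$v=\int u\,d\mu(u),\qquad s^2=\int u^2d\mu(u).$$
Suppose that $v^2+s^2\le\tau^2/2$. For $j\ge0$, let $\mu_j$ be $2^j$ times the image of $\mu$ under $u\mapsto2^{-j}u$. Let $Y_j$ be independent compound Poisson variables with Lévy measures $\mu_j$. Then $Y_j$ has mean $v$ and variance $2^{-j}s^2$, so $Y=\sum_{j\ge1}(Y_j-v)$ converges in $L^2$.

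Fix $J$, and let $r\to0$ through reciprocals of integers. For each $r$, choose finitely many $u_i>0$ so that $r\sum_i\delta_{u_i}$ converges weakly to $\mu_1+\dots+\mu_J$, together with its mass and its first two moments. Let $x_i'$ be distinct variables $x_j$ with $j>p$ and $r_j=r$. Define
$$g_0=\sum_iu_i(x_i'^2-r),\qquad g_1=g_0+x_1\sum_iu_ix_i'+vx_1^2 .$$
Their coefficients of $z_1^2$ differ by $v/2$. Their second moments are at most $\frac32r\sum_iu_i^2+v^2/2$, which is below $\tau^2$ for small $r$.

Given $x_1=0$, the two polynomials coincide. Given $x_1=\pm1$, the Poisson limit theorem shows that $g_0$ converges in law to $\sum_{j=1}^J(Y_j-v)$. In $g_1$, the term $u_i(x_i'^2\pm x_i')$ equals $2u_i$ with probability $r/2$ and is zero otherwise. Doubling the jumps and halving their rate turns $\mu_j$ into $\mu_{j-1}$. Hence, given $x_1=\pm1$, $g_1$ converges in law to
$$\sum_{j=0}^{J-1}Y_j-Jv+v=Y_0+\sum_{j=1}^{J-1}(Y_j-v).$$

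As $J\to\infty$, the two limits tend to $Y$ and $Y_0+Y$. Convolution with the error density turns convergence in law into convergence in total variation. Adding the independent variable $Y$ cannot increase $\mathrm{TV}$ or $H^2$. Since $\mathbb P(x_1\ne0)=1/2$, along a diagonal sequence we obtain
$$\limsup\,\mathcal D(P_0,P_1)\le\tfrac12\,\mathcal D(TN,\;Y_0+TN),\qquad\mathcal D\in\{\mathrm{TV},H^2\},\tag{14}$$
where the right side compares the laws of the two variables.

*The contamination term.* Take $\mu=\eta\delta_u$ with $u=\tau/(2\sqrt\eta)$. Then $s^2=\tau^2/4$, $v=\tau\sqrt\eta/2$ and $\mathbb P(Y_0\ne0)\le\eta$. By (14) and Lemma 6.2, $R_{n,\eta}(\Theta_\tau)\ge c\eta$.

*The sampling term.* Use the notation of Lemma 6.3(b) with $S=T$ and $L=L_n$. Take $d\mu(u)=\gamma h(u)\,du$ on $(0,\infty)$, with $\gamma>0$. Direct integration gives
$$v=\frac{\gamma V_S}{2\sqrt\pi},\qquad s^2\le L_nv,\qquad M:=\mu(0,\infty)\le\gamma\sqrt{V_S}.$$
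Expanding the compound Poisson law to first order, the density of $Y_0+TN$ is $\bar\varphi+r_1+r_2$, where now
$$r_1=\mu*\bar\varphi-M\bar\varphi,\qquad\|r_2\|_1\le2M^2 .$$
Since $L_n\to\infty$, Lemma 6.3 and A2 yield
$$H^2(TN,\,Y_0+TN)\le C\gamma^2V_S\le\frac{Cv^2}{V(L_n)}=\frac{Cv^2L_n^2}{n}.$$
Choose $\gamma$ so that $v=c_3/L_n$, with $c_3$ small. Then $v^2+s^2\le\tau^2/2$, and the last bound is at most $1/(4n)$. By (14) and Lemma 6.2, $R_{n,\eta}(\Theta_\tau)\ge cL_n^{-2}$. Together with the contamination term and part (a), this proves (b). ∎

## References

Beyaztas, U., Shang, H. L. and Mandal, A. (2024). Robust function-on-function interaction regression. arXiv:2410.18338.

Boente, G. and Parada, D. (2022). Robust estimation for functional quadratic regression models. arXiv:2209.02742.

Boente, G., Salibián-Barrera, M. and Vena, P. (2020). Robust estimation for semi-functional linear regression models. *Computational Statistics and Data Analysis*, 152:107041.

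Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38:100–145.

Carroll, R. J. and Welsh, A. H. (1988). A note on asymmetry and robustness in linear regression. *The American Statistician*, 42:285–287.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46:1932–1960.

Diakonikolas, I. and Kane, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16:552–586.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*, 26:1139–1170.

Gupta, N. and Sampath, S. (2025). Convergence analysis of function-on-function polynomial regression model. arXiv:2512.00549.

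Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics*, 35:70–91.

Horváth, L. and Reeder, R. (2013). A test of significance in functional quadratic regression. *Bernoulli*, 19:2120–2151.

Kalogridis, I. and Van Aelst, S. (2019). Robust functional regression based on principal components. *Journal of Multivariate Analysis*, 173:393–415.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Maronna, R. A. and Yohai, V. J. (2013). Robust functional linear regression based on splines. *Computational Statistics and Data Analysis*, 65:46–55.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association*, 115:254–265.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yao, F. and Müller, H.-G. (2010). Functional quadratic regression. *Biometrika*, 97:49–64.

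Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics*, 15:642–656.
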